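# Optimal time-discretization errors for squared Wasserstein distances between jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the squared $W_2$ distance between two jump-diffusion processes can be computed from their laws on a grid with $N$ steps. Xia, Li, Shen and Chou obtained errors of order $N^{-1/2}$, both for the distance between path laws and for its temporally decoupled version. Their constants involve only second moments. With constants of this kind, we show that the optimal worst-case error has order $(\log N)/N$ for the path distance and $1/N$ for the decoupled distance. No choice of grid and no other use of the observed laws removes the logarithm, even for scalar pure-jump martingales. In our example, late jumps force the optimal coupling to apply a discrete Hilbert transform to the early ones. If the constant may depend on the regularity of the coefficients, we remove the logarithm for a class that contains all autonomous scalar Lipschitz equations.

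## 1. Introduction

Jump-diffusion processes describe systems that undergo both continuous fluctuations and sudden changes, asset prices being a classical case [1]. We consider $\mathbb R^d$-valued solutions of

$$
dX(t)=f(X(t),t)\,dt+\sigma(X(t),t)\,dB_t+\int_U\beta(X(t^-),\xi,t)\,\tilde N(dt,d\xi),\qquad t\in[0,T]. \tag{1}
$$

Here $B$ is an $m$-dimensional Brownian motion, and $\tilde N$ is an independent compensated Poisson measure with intensity $dt\,\nu(d\xi)$, where $\nu$ is a measure on $U\subseteq\mathbb R$. Let $\hat X$ solve a second equation of this form. Denote the two laws on $L^2([0,T];\mathbb R^d)$ by $\mu,\hat\mu$ and the laws at time $t$ by $\mu(t),\hat\mu(t)$.

To fit $\hat X$ to observations of $X$, Xia, Li, Shen and Chou [2] study two losses:

$$
W_2^2(\mu,\hat\mu)=\inf\mathbb E\int_0^T|X(t)-\hat X(t)|^2dt,\qquad
\tilde W_2^2(\mu,\hat\mu)=\int_0^TW_2^2(\mu(t),\hat\mu(t))\,dt. \tag{2}
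$$

The infimum runs over all couplings, and the second loss is called *temporally decoupled*. Both must be evaluated from finitely many observation times. In this paper, we ask how much accuracy this costs.

Theorems 2.2 and 3.1 of [2] give an error $O(\sqrt{\Delta t})$ for both losses, where $\Delta t$ is the largest time step. They extend results for pure diffusions [3], and the same order appears in later work on a localized loss [4]. We know of no better general bound. These proofs use the triangle inequality, which cannot give more, because a Brownian path is at distance of order $\sqrt{\Delta t}$ from the step functions on a uniform grid.

Faster rates are natural in some neighboring problems. Under the bicausal couplings studied in [5], both driving noises remain martingales in a common filtration, so the leading error term has mean zero. The Euler scheme for a regular scalar diffusion converges on path space in Wasserstein distance faster than its strong rate [6]. In finite dimensions, rounding sufficiently regular measures to a spatial grid changes $W_2^2$ by less than the triangle inequality predicts [7]. None of these results applies to the first loss in (2). Its couplings may anticipate the future, and the dimension of its discretization grows with the number of steps.

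### 1.1. Contribution

We find the exact worst-case discretization error of both losses. Specifically, we

1. improve the error bound for $W_2^2$ to $O(\Delta t\log N)$ and that for $\tilde W_2^2$ to $O(\Delta t)$, with constants that involve only second moments;
2. construct scalar pure-jump martingales showing that these rates cannot be improved by any grid or any method based on the laws on that grid;
3. prove that the error for $W_2^2$ is $O(\Delta t)$ under a mild condition on $\sigma$, with a constant that depends on the coefficients.

The upper bound for $W_2^2$ uses the dyadic argument of Rademacher and Menshov [8]. Its logarithm is that of the triangular projection of Kwapień and Pełczyński [9]. The main new steps are to make an *optimal* coupling attain this logarithm, and to construct a resampling that eliminates it for regular equations.

### 1.2. Organization

Section 2 states the results for the path distance. Section 3 treats the decoupled distance and compares the two. Section 4 gives the examples behind the lower bounds, and Section 5 summarizes the results. Longer proofs are in the appendices.

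## 2. The squared $W_2$ distance between jump-diffusion processes observed on a grid

In this section, we bound the error for the path distance from above and below. We begin with the standing assumption.

**Assumption 2.1.** For each process, $\nu(U)<\infty$ and $\mathbb E|X(0)|^2<\infty$. The functions $f,\sigma,\beta$ are continuous, and Lipschitz in $x$ uniformly in $(\xi,t)$. Moreover, $\sup_t\int_U|\beta(0,\xi,t)|^2\nu(d\xi)<\infty$.

Equation (1) then has a unique strong solution, which is Markov and satisfies $\mathbb E\sup_t|X(t)|^2<\infty$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2([0,T];\mathbb R^d)$.

**Definition 2.1.** With the coefficients evaluated along $X$, let

$$
e_X(s,t)=\mathbb E\int_s^t\Big(T|f|^2+|\sigma|^2+\int_U|\beta|^2d\nu\Big)dr .
$$

The *energy* of $X$ is $\mathcal E(X)=\mathbb E|X(0)|^2+e_X(0,T)$. We put $e=e_X+e_{\hat X}$ and $\mathcal E=\mathcal E(X)+\mathcal E(\hat X)$, and assume $\mathcal E>0$.

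In the notation of [2], $e_X(0,T)=TF+\Sigma+B$. By the Itô isometry and Doob's inequality, under **every** coupling the difference $Z=X-\hat X$ satisfies

$$
\mathbb E|Z(t)-Z(s)|^2\le4e(s,t),\qquad \mathbb E\sup_t|Z(t)|^2\le C\mathcal E. \tag{3}
$$

Fix a grid $0=t_0<\dots<t_N=T$ and let $\Delta t=\max_i(t_{i+1}-t_i)$. We call the intervals $[t_i,t_{i+1})$ *cells*. Let $X_N$ equal $X(t_i)$ on the $i$th cell, and let $\mu_N$ be its law. Define $\hat\mu_N$ in the same way. By the gluing lemma [10], every coupling of $\mu_N$ and $\hat\mu_N$ extends to a coupling of the full paths.

**Theorem 2.1** (Upper error bound). There is a universal constant $C$ such that, on every grid,

$$
\big|W_2^2(\mu,\hat\mu)-W_2^2(\mu_N,\hat\mu_N)\big|\le C\mathcal E\,\Delta t\,\log(2N). \tag{4}
$$

On a uniform grid,

$$
\big|W_2^2(\mu,\hat\mu)-W_2^2(\mu_N,\hat\mu_N)\big|\le C\mathcal E\,\Delta t\,\log\Big(2+\frac{W_2^2(\mu,\hat\mu)}{\mathcal E\Delta t}\Big). \tag{5}
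$$

The proof is in Appendix A. The next theorem shows that the logarithm reflects information that is absent from the observations.

**Theorem 2.2** (Lower error bound). There is a universal constant $c>0$ with the following property. For every grid, there are scalar solutions $X,X',\hat X$ of (1), with laws $\mu,\mu',\hat\mu$, such that:

1. all three satisfy Assumption 2.1 with the same $\nu$, start at $0$, have $f=\sigma=0$, and have energy at most $1$;
2. $(X(t_i))_{i=0}^N$ and $(X'(t_i))_{i=0}^N$ have the same law;
3. their distances satisfy

$$
W_2^2(\mu,\hat\mu)-W_2^2(\mu',\hat\mu)\ge c\,\frac TN\log(2N). \tag{6}
$$

If the grid is uniform and $\Delta t\le w\le T$, then the third property can be replaced by

$$
W_2^2(\mu,\hat\mu)\le w,\qquad W_2^2(\mu,\hat\mu)-W_2^2(\mu',\hat\mu)\ge c\,\Delta t\log\Big(2+\frac w{\Delta t}\Big). \tag{7}
$$

The construction is Example 4.3, and Appendix B completes the proof. By (7), the bound (5) is sharp at every scale of the distance between $\sqrt{\Delta t}$ and $\sqrt T$. Taking $w=\Delta t$ also shows that the order $\sqrt{\Delta t}$ in [2, Theorem 2.2] is attained for the *unsquared* distance. By (5), this can happen only when that distance is itself $O(\sqrt{\Delta t})$.

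The Lipschitz constants and jump rates in Theorem 2.2 depend on the grid. We now show that some such dependence is necessary.

**Assumption 2.2.** There is $\Lambda<\infty$ such that, for all $x,s,t$,

$$
|\sigma(x,t)-\sigma(x,s)|\le\Lambda(1+|x|)|t-s|^{1/2},\qquad
\lambda_{\max}\big(\sigma\sigma^\top(x,t)\big)\le\Lambda\,\lambda_{\min}\big(\sigma\sigma^\top(x,t)\big).
$$

The eigenvalue condition allows $\sigma$ to vanish. It holds automatically if $d=1$, if $\sigma=0$, or if $\sigma$ is bounded and uniformly elliptic.

**Theorem 2.3** (First-order convergence). Suppose both processes satisfy Assumptions 2.1 and 2.2. Then, on uniform grids,

$$
\big|W_2^2(\mu,\hat\mu)-W_2^2(\mu_N,\hat\mu_N)\big|\le C\Delta t,
$$

where $C$ depends only on $d,m,T$ and the constants in the two assumptions.

The proof is in Appendix C. It constructs a second copy of each process whose grid values imitate the cell averages of the first. No regularity of optimal transport maps is needed.

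## 3. The temporally decoupled squared $W_2$ distance

In this section, we show that decoupling removes the logarithm without Assumption 2.2. The reason is that a new coupling may be chosen at each time.

**Theorem 3.1** (Error bound for the decoupled distance). The function $q(t)=W_2^2(\mu(t),\hat\mu(t))$ has total variation at most $C\mathcal E$, with $C$ universal. Hence, on every grid,

$$
\Big|\tilde W_2^2(\mu,\hat\mu)-\sum_{i=0}^{N-1}q(t_i)(t_{i+1}-t_i)\Big|\le C\mathcal E\,\Delta t. \tag{8}
$$

*Proof.* We use a standard one-sided coupling estimate; finer formulas for the time derivative appear in [11]. Couple $X(s)$ and $\hat X(s)$ optimally, and continue to time $t>s$ with independent noises. Both martingale increments are then centered given $Z(s)$. The drift increment $\Delta A$ of $X$ satisfies

$$
2\big|\mathbb E[Z(s)\cdot\Delta A]\big|\le\frac{t-s}Tq(s)+\frac T{t-s}\mathbb E|\Delta A|^2\le\frac{t-s}Tq(s)+e_X(s,t),
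$$

and similarly for $\hat X$. Expanding $\mathbb E|Z(t)|^2$ and using (3), we get

$$
q(t)-q(s)\le\frac{2(t-s)}Tq(s)+5e(s,t).
$$

Since $0\le q\le C\mathcal E$, the positive variation of $q$ is at most $C\mathcal E$. The negative variation exceeds it by at most $q(0)$. Finally, the error of a Riemann sum is at most $\Delta t$ times the total variation. ∎

We can now compare the two losses over all methods. A *method with $N$ steps* consists of a grid with $N$ cells and an arbitrary real function $\Phi$ of the laws of $(X(t_i))_{i=0}^N$ and $(\hat X(t_i))_{i=0}^N$.

**Corollary 3.1** (Optimal worst-case errors). For all $d,N\ge1$,

$$
\inf\sup\big|\Phi-W_2^2(\mu,\hat\mu)\big|\asymp\frac{T\log(2N)}N,\qquad
\inf\sup\big|\Phi-\tilde W_2^2(\mu,\hat\mu)\big|\asymp\frac TN .
$$

The infima run over methods with $N$ steps. The suprema run over pairs of processes that satisfy Assumption 2.1 and have energies at most $1$. The implied constants are universal, and the uniform-grid formulas of [2] attain both rates.

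*Proof.* The upper bounds are (4) and (8). A method returns the same value for the pairs $(X,\hat X)$ and $(X',\hat X)$ of Theorem 2.2, so one of its two errors is at least half the gap in (6). For $\tilde W_2^2$, apply the same argument to Example 4.2 and Lemma B.1, after dividing the processes by $2$. The approximation in that lemma also holds for the pseudometric $\tilde W_2$, because $\tilde W_2\le W_2$. For $d>1$, add zero coordinates. ∎

## 4. Examples

In this section, we give three examples. The last two use martingales that jump at fixed times. Lemma B.1 approximates them by solutions of (1).

**Example 4.1.** Let $X(t)=\sigma_0B_t+\beta_0\tilde N_t$, where $\tilde N$ is a compensated Poisson process of rate one, and let $\hat X$ have the law of $rX$ with $r\ge0$. The coupling $\hat X=rX$ is optimal for both losses and their discretizations, by the reverse triangle inequality. On a uniform grid, both errors equal

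$$
\tfrac12(1-r)^2(\sigma_0^2+\beta_0^2)\,T\Delta t .
$$

Thus the order in Theorem 2.3 cannot be improved, even for constant coefficients.

**Example 4.2.** Let $X,X',\hat X$ start at zero and make one jump, of size $\pm1$ with equal probabilities. The process $X$ jumps one third of the way through a longest cell. The other two jump two thirds of the way through it. All three have the same law on the grid, while

$$
W_2^2(\mu,\hat\mu)=\tilde W_2^2(\mu,\hat\mu)=\Delta t/3,\qquad \mu'=\hat\mu.
$$

**Example 4.3.** Fix an integer $K\ge2$ and a number $h>0$. Suppose that $K$ cells, each of length at least $3h$, lie in a subinterval of $[0,T/2]$ of length

$$
w_0\le\frac T{100K^2}. \tag{9}
$$

We call this subinterval the *window*, and denote the left endpoints of the cells by $a_1<\dots<a_K$. We construct martingales $X,X',\hat X$ with second moment $2$ at time $T$, such that $X$ and $X'$ agree on the grid and

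$$
W_2^2(\mu,\hat\mu)\le4w_0,\qquad W_2^2(\mu,\hat\mu)-W_2^2(\mu',\hat\mu)\ge h\Big(\frac{\log K}\pi-3\Big). \tag{10}
$$

*A discrete Hilbert transform.* Let $S$ be the $K\times K$ matrix with $S_{ij}=1$ for $j<i$ and $S_{ij}=0$ otherwise. Let $\mathbf 1=(1,\dots,1)^\top$, let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $(Jv)_i=v_{i+1}$ be the cyclic shift.

For $v\perp\mathbf 1$ we have $(J-I)Sv=v$. Hence $PSP=(J-I)^{-1}$ on $\mathbf 1^\perp$, and its singular values are $1/(2\sin(\pi k/K))$ for $1\le k<K$. By polar decomposition, there is an orthogonal map $O$ of $\mathbf 1^\perp$ for which $\operatorname{tr}(PSPO)$ is the sum of these singular values. Extend it by $O\mathbf 1=\mathbf 1$. Then

$$
\operatorname{tr}(SO)=\frac{K-1}2+\sum_{k=1}^{K-1}\frac1{2\sin(\pi k/K)}\ge\frac{K\log K}{2\pi}. \tag{11}
$$

*The processes.* Put $\ell=T/(4K+2)$ and $s_j=T/2+j\ell$ for $0\le j\le2K+1$. Let $g\sim\mathcal N(0,I_K/K)$, and let $\varepsilon_1,\dots,\varepsilon_{2K}$ be independent fair signs, independent of $g$. Write $u^\pm=\max(\pm u,0)$. All three processes start at zero and are constant between their jumps.

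- $X$ jumps by $g_i$ at time $a_i+2h$, by $\varepsilon_{2i-1}g_i^+$ at time $s_{2i-1}$, and by $\varepsilon_{2i}g_i^-$ at time $s_{2i}$, for $1\le i\le K$.
- $X'$ is the same process, except that the jump $g_i$ occurs at time $a_i+h$.
- $\hat X$ is built from a copy $(\hat g,\hat\varepsilon)$ of $(g,\varepsilon)$. With $u=O^\top\hat g$, it jumps by $\hat g_i$ at $a_i+2h$, by $\hat\varepsilon_{2i-1}u_i^+$ at $s_{2i-1}$, and by $\hat\varepsilon_{2i}u_i^-$ at $s_{2i}$.

Each process is a martingale in its own filtration and has second moment $2$ at time $T$. The processes $X$ and $X'$ agree at all grid points.

*The late jumps constrain the optimal coupling.* First take $\hat g=Og$ and $\hat\varepsilon=\varepsilon$. Then $\sum_i\hat g_i=\sum_ig_i$ and $u=g$, so $Z=X-\hat X$ vanishes outside the window. Inside it, $\mathbb EZ(t)^2\le4$. This proves the first part of (10).

Now take any coupling, and let $z_j$ be the value of $Z$ on $[s_j,s_{j+1})$. Whatever the signs are,

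$$
\|Z\|^2\ge\ell\sum_{j=0}^{2K}z_j^2\ge\frac\ell4\sum_{j=1}^{2K}(z_j-z_{j-1})^2
\ge\frac\ell4\sum_{i=1}^K\big[(g_i^+-u_i^+)^2+(g_i^--u_i^-)^2\big]\ge\frac\ell8|Og-\hat g|^2 .
$$

Since $\ell\ge T/(6K)$, an optimal coupling of $X$ and $\hat X$ satisfies $\mathbb E|Og-\hat g|^2\le192Kw_0/T$. Also, $\mathbb E|S^\top g|^2=(K-1)/2$. By the Cauchy–Schwarz inequality, (9) and (11), this coupling has

$$
\mathbb E[g^\top S\hat g]\ge\frac{\operatorname{tr}(SO)}K-\Big(\frac{96K^2w_0}T\Big)^{1/2}\ge\frac{\log K}{2\pi}-1. \tag{12}
$$

*Moving the early jumps.* The difference $X'-X$ equals $g_i$ on $[a_i+h,a_i+2h)$ and vanishes outside these intervals. Therefore

$$
\|X'-\hat X\|^2-\|X-\hat X\|^2=h\sum_i\Big[g_i^2+2g_i\sum_{j<i}(g_j-\hat g_j)\Big]=h\Big[\Big(\sum_ig_i\Big)^2-2g^\top S\hat g\Big].
$$

Take expectations under the optimal coupling of $X$ and $\hat X$. Since $\mathbb E(\sum_ig_i)^2=1$, inequality (12) gives the second part of (10).

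## 5. Summary & conclusions

When only second moments are controlled, the discretization bounds of [2] improve to order $(\log N)/N$ for the squared path distance and to order $1/N$ for the decoupled distance. Neither can be improved further. The decoupled loss is therefore strictly easier to evaluate from discrete observations in the worst case, even with unlimited samples.

Under Assumption 2.2, both errors are of first order for each fixed pair of equations. We do not know whether this remains true for the path distance when $\sigma$ is only continuous in time, or when it degenerates in some directions but not in others. Theorem 2.1 applies in both cases, so at most a logarithm is at stake.

## Appendix A. Proof of Theorem 2.1

The following form of the Rademacher–Menshov argument requires no filtration.

**Lemma A.1.** Let $Y_i$ and $\eta_i$, $0\le i<n$, be square-integrable random vectors. Suppose that $\mathbb E|Y_j-Y_i|^2\le\sum_{i\le k<j}\alpha_k$ for $i<j$, where $\alpha_k\ge0$, and that $\mathbb E[\eta_i\cdot\eta_j]=0$ for $i\ne j$. Then

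$$
\Big|\mathbb E\sum_i(Y_i-Y_0)\cdot\eta_i\Big|\le\lceil\log_2n\rceil\Big(\sum_k\alpha_k\Big)^{1/2}\Big(\sum_i\mathbb E|\eta_i|^2\Big)^{1/2}.
$$

*Proof.* Put $i(r)=2^r\lfloor i/2^r\rfloor$, so that

$$
Y_i-Y_0=\sum_{0\le r<\lceil\log_2n\rceil}(Y_{i(r)}-Y_{i(r+1)}).
$$

Fix $r$ and a dyadic block of length $2^{r+1}$. The $r$th summand is zero for $i$ in the left half of the block. For $i$ in the right half, it is the increment of $Y$ across the left half. The contribution of level $r$ is thus a sum over blocks of this increment, paired with the sum of the $\eta_i$ over the right half. The Cauchy–Schwarz inequality and orthogonality bound its expectation by the product of the two square roots. ∎

Fix any coupling. Then

$$
\|Z\|^2-\|Z_N\|^2=\|Z-Z_N\|^2+2\sum_iZ(t_i)\cdot\int_{t_i}^{t_{i+1}}(Z(t)-Z(t_i))\,dt. \tag{13}
$$

By (3), $\mathbb E\|Z-Z_N\|^2\le4\mathcal E\Delta t$. Split $Z(t)-Z(t_i)$ into two drift increments and two martingale increments. The drifts contribute at most

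$$
2\Delta t\,\mathbb E\Big[\sup_t|Z(t)|\int_0^T(|f|+|\hat f|)\,dt\Big]\le C\mathcal E\Delta t .
$$

Let $M$ be the martingale part of $X$, and put $\eta_i=\int_{t_i}^{t_{i+1}}(M(t)-M(t_i))\,dt$. These vectors are orthogonal, and $\mathbb E|\eta_i|^2\le\Delta t^2e(t_i,t_{i+1})$. Both facts depend only on the law of $X$. Applying Lemma A.1, and bounding $Z(0)\cdot\sum_i\eta_i$ by the Cauchy–Schwarz inequality, we obtain

$$
\Big|\mathbb E\sum_iZ(t_i)\cdot\eta_i\Big|\le C\mathcal E\Delta t\log(2N).
$$

The martingale part of $\hat X$ is treated in the same way. Hence the expectation of (13) is bounded uniformly over couplings, and taking infima proves (4).

For (5), write $W=W_2(\mu,\hat\mu)$ and set $n=\min\{N,\lceil1+W^2/(\mathcal E\Delta t)\rceil\}$. Every coupling satisfies $\mathbb E\|Z_N\|^2\le2\mathbb E\|Z\|^2+8\mathcal E\Delta t$. Both infima may therefore be restricted to couplings with

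$$
\mathbb E\|Z_N\|^2\le2W^2+9\mathcal E\Delta t\le Cn\mathcal E\Delta t .
$$

When $n=N$, the last inequality uses $W^2\le C\mathcal ET$.

Divide the indices into consecutive blocks $I$ with $n\le|I|<2n$, and let $i_I$ be the first index of $I$. Comparing $Z(t_{i_I})$ with each $Z(t_i)$, $i\in I$, and averaging gives

$$
\sum_I\mathbb E|Z(t_{i_I})|^2\le\frac{2\mathbb E\|Z_N\|^2}{n\Delta t}+8\mathcal E\le C\mathcal E .
$$

By orthogonality, $|\mathbb E\sum_IZ(t_{i_I})\cdot\sum_{i\in I}\eta_i|\le C\mathcal E\Delta t$. Apply Lemma A.1 inside each block and use the additivity of $e$. The remaining terms sum to at most $C\mathcal E\Delta t\log(2n)$, which proves (5). ∎

## Appendix B. Proof of Theorem 2.2

We first approximate the examples by Markov processes of the required form.

**Lemma B.1.** The triples in Examples 4.2 and 4.3 can be approximated arbitrarily well, in $W_2$ and in their second moments at time $T$, by scalar solutions of (1). These solutions satisfy Assumption 2.1 with a common $\nu$, start at zero, and have $f=\sigma=0$. The approximations of $X$ and $X'$ have the same law on the grid.

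*Proof.* In Example 4.3, replace each $g_i$ and $\hat g_i$ by $(Kn)^{-1/2}$ times a sum of $n$ independent fair signs. The central limit theorem and equality of second moments give convergence in $W_2$ as $n\to\infty$. For fixed $\varepsilon$ or $\hat\varepsilon$, the paths and their terminal values are Lipschitz functions of $g$ or $\hat g$, so their laws converge too.

Each process in either example now has the form

$$
\sum_{r:\,\tau_r\le t}\omega_r\,\alpha_r(\omega_1,\dots,\omega_{r-1}),\qquad 0<\tau_1\le\dots\le\tau_R<T,
$$

with independent fair signs $\omega_r$, amplitudes $\alpha_r\ge0$, and deterministic times $\tau_r$. The processes $X$ and $X'$ have the same amplitudes.

There is one amplitude for each internal node of a finite binary tree. Perturb these numbers slightly so that they are positive and linearly independent over $\mathbb Q$. The partial sums at distinct nodes are then distinct, so the current value determines the whole history. Choose a bounded Lipschitz function $\psi_r$ that equals the amplitude $\alpha_r$ at the value of each node of depth $r-1$, and vanishes at the values of all other nodes.

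Choose disjoint short intervals $I_1,\dots,I_R\subset(0,T)$ in increasing order, with $I_r$ just to the right of $\tau_r$ and containing no grid point. For $X'$, use translates of the intervals for $X$. Corresponding intervals can be placed in the same cell. Set

$$
U=\{-1,1\},\qquad\nu=\lambda(\delta_{-1}+\delta_1),\qquad\beta(x,\xi,t)=\xi\sum_r\varphi_r(t)\psi_r(x).
$$

The compensator vanishes by symmetry.

First take $\varphi_r=\mathbb 1_{I_r}$. The solution remains in the finite set of node values. If every $I_r$ contains a Poisson point, it takes exactly one step down the tree in each $I_r$, with independent fair signs. This event has probability tending to one as $\lambda\to\infty$. Choosing the intervals close enough to the $\tau_r$, and then $\lambda$ large enough for all three processes, gives the approximation.

With $\lambda$ fixed, replace $\varphi_r$ by a continuous function with values in $[0,1]$, supported in $I_r$ and equal to $\mathbb 1_{I_r}$ outside a set of small measure. The solution changes only if a Poisson point falls in one of these sets. Both solutions are bounded by a constant times the number of Poisson points, so the change tends to zero in mean square, uniformly in time.

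Use translates of the same functions $\varphi_r$ for $X$ and $X'$. Translating the Poisson points along with the intervals couples the two processes so that they agree on the grid. ∎

For these solutions, the energy equals the second moment at time $T$. After dividing the processes by $2$, the energies are at most $1$ and all squared distances are divided by $4$. It remains to choose the cells.

*Proof of (6).* Example 4.2 gives a gap of at least $c\Delta t\ge cT/N$. This suffices when $N$ is bounded or $\Delta t\ge TN^{-1/2}$.

Otherwise, put $K=\lfloor N^{1/7}\rfloor$ and divide $[0,T/2]$ into $50K^2$ windows of length $w_0=T/(100K^2)$. Call a cell *long* if its length is at least $T/(4N)$. The other cells have total length at most $T/4$, so long cells cover at least half of some window. The number of long cells contained in that window is at least

$$
\frac{w_0}{2\Delta t}-2\ge\frac{N^{1/2}}{200K^2}-2\ge K
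$$

for large $N$. Example 4.3 with $h=T/(12N)$ proves (6).

*Proof of (7).* If $w/\Delta t$ is bounded, use Example 4.2. Otherwise, apply Example 4.3 to the first $K=\lfloor(w/(100\Delta t))^{1/3}\rfloor$ cells, with $h=\Delta t/3$. Then $w_0=K\Delta t\le w/(100K^2)$, so (9) holds, and (10) yields (7). ∎

## Appendix C. Proof of Theorem 2.3

Here $h=\Delta t$, and constants may depend on the quantities listed in the theorem. By Theorem 2.1, we may assume that $N$ is large. We couple bridges over a coarser grid, a device also used in [6]. The first step is a Gaussian estimate.

**Lemma C.1.** For every integer $L\ge1$, there is a coupling of two scalar Brownian bridges $b,b'$ on $[0,L]$ such that

$$
\delta_i=\int_i^{i+1}b(t)\,dt-\frac{b'(i)+b'(i+1)}2
\qquad\text{satisfies}\qquad
\mathbb E\Big(\sum_{i=k}^{L-1}\delta_i\Big)^2\le C\quad(0\le k<L),
$$

with $C$ universal.

*Proof.* Let $\Gamma$ be the covariance matrix of $((b(i)+b(i+1))/2)_i$. The cell averages of $b$ differ from this vector by independent $\mathcal N(0,1/12)$ variables, which are independent of the grid values. Their covariance is therefore $\Gamma_1=\Gamma+I/12$.

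Use the usual square-root coupling [12]: realize the two vectors as $\Gamma_1^{1/2}\gamma$ and $\Gamma^{1/2}\gamma$ for one standard Gaussian vector $\gamma$. Complete each to a bridge using its conditional law. Since the matrices commute,

$$
\delta=\tfrac1{12}\big(\Gamma_1^{1/2}+\Gamma^{1/2}\big)^{-1}\gamma,\qquad\operatorname{Cov}(\delta)\le\tfrac1{144}\Gamma_1^{-1}.
$$

Let $u$ be the indicator vector of $\{k,\dots,L-1\}$. There is $\phi\in H_0^1(0,L)$ with cell averages $u$ and $\int\dot\phi^2\le C$. Indeed, take $\phi=0$ before $k$, the profile $4s-3s^2$ on cell $k$, its reflection on the last cell, and $\phi=1$ in between. If $k=L-1$, use the profile $6s(1-s)$.

We have $\mathbb E[b(t)\int\dot\phi\,db]=\phi(t)$ and $\mathbb E(\int\dot\phi\,db)^2=\int\dot\phi^2$. Hence $(y\cdot u)^2\le(y^\top\Gamma_1y)\int\dot\phi^2$ for every vector $y$. Taking $y=\Gamma_1^{-1}u$ gives $u^\top\Gamma_1^{-1}u\le C$. ∎

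We next use a classical estimate. Suppose that, for times in $[0,1]$,

$$
\kappa^{-1}I\le a\le\kappa I,\qquad|a(z,t)-a(z',t')|\le\kappa\big(|z-z'|^{1/2}+|t-t'|^{1/4}\big).
$$

Then the transition law $P_{t,t+r}$ of the driftless diffusion with covariance $a$ satisfies

$$
\big\|P_{t,t+r}(z,\cdot)-\mathcal N(z,r\,a(z,t))\big\|_{\rm TV}\le C(\kappa,d)\,r^{1/4}. \tag{14}
$$

This is the remainder estimate of Levi's parametrix [13, Chapter 1], integrated in space. A bounded drift changes the law by $O(\sqrt r)$ in total variation, by Girsanov's theorem and Pinsker's inequality.

Between Poisson points, (1) is the diffusion with drift $f_0=f-\int_U\beta\,d\nu$. Let $Y$ be this diffusion on $[s,s+H]$, started at $x$, and put

$$
Y^\circ(t)=Y(s+t)-x-\frac tH\big(Y(s+H)-x\big),\qquad0\le t\le H.
$$

**Lemma C.2.** For all sufficiently small $H$, uniformly in $(x,s)$, there is an $m$-dimensional Brownian bridge $b$ on $[0,H]$, **independent of $Y(s+H)$**, such that

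$$
\sup_t\mathbb E|Y^\circ(t)-\sigma(x,s)b(t)|^2\le C(1+|x|^2)H^{33/32}. \tag{15}
$$

*Proof.* Put $\sigma_0=\sigma(x,s)$ and $\epsilon=H^{1/4}$. The Itô isometry and the assumptions give

$$
\mathbb E|Y(s+t)-x-\sigma_0(B_{s+t}-B_s)|^2\le C(1+|x|^2)H^2. \tag{16}
$$

If $|\sigma_0|\le\epsilon(1+|x|)$, any independent bridge satisfies (15).

Otherwise, set $\zeta(t)=(Y(s+Ht)-x)/(|\sigma_0|\sqrt H)$. This solves $d\zeta=v(\zeta,t)\,dt+A(\zeta,t)\,dW$ on $[0,1]$, where $W$ is a Brownian motion and

$$
|v(z,t)|\le C\epsilon(1+|z|),\qquad
|A(z,t)-A(z',t')|\le C\epsilon\big(|z-z'|+(1+|z|)|t-t'|^{1/2}\big).
$$

The matrix $A_0=A(0,0)$ satisfies $|A_0|=1$ and $A_0A_0^\top\ge I/(d\Lambda)$.

Temporarily replace $z$ in the coefficients by its projection onto the ball of radius $\epsilon^{-1/2}$. Since $\mathbb E\sup|\zeta|^2\le C$, this changes the solution with probability at most $C\epsilon$. The modified drift is bounded and $|A-A_0|\le C\sqrt\epsilon$, so (14) applies with uniform constants. The modified solution also satisfies $\mathbb E|\zeta(t)-A_0W(t)|^2\le C\epsilon^2$.

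Let $\theta=1-\epsilon$ and condition on $W|_{[0,\theta]}$. By (14), the conditional law of $\zeta(1)$ is within $C\epsilon^{1/4}$ in total variation of $\mathcal N(\zeta(\theta),\epsilon AA^\top(\zeta(\theta),\theta))$. This Gaussian law is within

$$
C\big(\epsilon^{-1/2}|\zeta(\theta)-A_0W(\theta)|+\sqrt\epsilon\big)
$$

of $\mathcal N(A_0W(\theta),\epsilon A_0A_0^\top)$. Taking expectations and returning to the original $\zeta$, we obtain

$$
\big\|\operatorname{Law}(W|_{[0,\theta]},\zeta(1))-\operatorname{Law}(W|_{[0,\theta]},A_0W(1))\big\|_{\rm TV}\le C\epsilon^{1/4}. \tag{17}
$$

The process $b_*(t)=\theta^{-1/2}(W(\theta t)-tW(\theta))$ is a standard bridge independent of $W(1)$. By (17), the law of $(b_*,\zeta(1))$ is within $C\epsilon^{1/4}$ of the product of its marginals. A maximal coupling conditional on $\zeta(1)$ therefore gives a bridge $b$, independent of $\zeta(1)$, with $\mathbb P(b\ne b_*)\le C\epsilon^{1/4}$.

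Gaussian fourth moments now give $\mathbb E|b(t)-b_*(t)|^2\le C\epsilon^{1/8}$. Also, $\mathbb E|b_*(t)-W(t)+tW(1)|^2\le C\epsilon$. Scale back, and use (16) and $|\sigma_0|\le C(1+|x|)$. Since $\epsilon^{1/8}=H^{1/32}$, this proves (15). ∎

**Lemma C.3.** There is a coupling of two copies $X,X'$ of the solution of (1) such that

$$
D_i=\frac1h\int_{t_i}^{t_{i+1}}X(t)\,dt-\frac{X'(t_i)+X'(t_{i+1})}2
$$

satisfies

$$
\sum_i\mathbb E|D_i|^2\le C,\qquad\Big|\mathbb E\sum_iD_i\cdot Z(t_i)\Big|\le C. \tag{18}
$$

The second bound holds for every process $Z$ satisfying (3), on any extension of the probability space.

*Proof.* Put $L=\lceil(\log N)^2\rceil$ and group the cells into consecutive blocks of between $L$ and $2L$ cells. Start from $X(0)=X'(0)$ and proceed block by block.

*Construction.* Consider a block $[s,s+H]$ with $X(s)=X'(s)=x$. Let $\mathbb E_s$ denote expectation given everything constructed earlier. Sample the event $G$ that the block contains no Poisson point, so that $\mathbb P(G^c)\le CH$.

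On $G^c$, sample $X$ and its driving noises from their conditional law given $G^c$, and put $X'=X$ on the block.

On $G$, sample an endpoint $y$ with the law of $Y(s+H)$. Independently, sample bridges $(b,b')$ from Lemma C.1, with $m$ independent coordinates and with Brownian scaling to $[0,H]$. Lemma C.2 provides a conditional law of $Y$ given its endpoint and its bridge. Sample $X$ from this law at $(y,b)$, and $X'$ from it at $(y,b')$.

Both $(y,b)$ and $(y,b')$ have the required product law. Thus $X$ and $X'$ each have the correct conditional law on the block, and they agree at its end. The conditional laws and maximal couplings used here are on Polish spaces and can be chosen measurably in $x$.

*Estimates in one block.* Put $k_i(t)=\frac12-(t-t_i)/h$. The cell average of $X$ minus the mean of its own endpoint values is $\int_{(t_i,t_{i+1}]}k_i\,dX$. Define $Q_i$ and $R_i$ by

$$
Q_i=\sum_{t_i<t\le t_{i+1}}k_i(t)\big(X(t)-X(t^-)\big),\qquad D_i=Q_i+\mathbb 1_G\sqrt h\,\sigma(x,s)\delta_i+R_i,
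$$

where $\delta_i$ is the vector from Lemma C.1 for the corresponding cell.

On $G$, the linear interpolants between the common endpoints cancel in $D_i$, so (15) bounds $R_i$. On $G^c$, we have $R_i=\int_{t_i}^{t_{i+1}}k_i(f_0\,dt+\sigma\,dB)$. The Itô isometry remains valid after conditioning on the Poisson measure, which is independent of $B$. Moreover,

$$
\mathbb E_s\big[(1+|X(t)|^2)\mathbb 1_{G^c}\big]\le2(1+|x|^2)\mathbb P(G^c)+2\mathbb E_s|X(t)-x|^2\le C(1+|x|^2)H .
$$

Together, these facts give

$$
\mathbb E_s|R_i|^2\le C(1+|x|^2)H^{33/32}. \tag{19}
$$

Since $X$ and $X'$ have the same conditional law, $\mathbb E_sD_i=\mathbb E_s\int_{t_i}^{t_{i+1}}k_if\,dt$. Also, $\mathbb E_sQ_i=\mathbb E_s\int_{t_i}^{t_{i+1}}k_i\int_U\beta\,d\nu\,dt$. Hence

$$
|\mathbb E_s(D_i-Q_i)|\le C(1+|x|)h. \tag{20}
$$

For $k$ in a block $I$, let $V_k=\sum_{i\in I,\,i\ge k}(D_i-Q_i)$. Lemma C.1 and (19) yield

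$$
\mathbb E|V_k|^2\le Ch+CL^2(Lh)^{33/32}\le Ch, \tag{21}
$$

because $L$ grows only as $(\log N)^2$.

*Summation.* Since $\nu(U)<\infty$, the sum of the absolute jump sizes has bounded second moment. Thus $\mathbb E(\sum_i|Q_i|)^2\le C$. With (21), this proves the first bound in (18). With (3), it gives $|\mathbb E\sum_iQ_i\cdot Z(t_i)|\le C$.

Let $i_I$ be the first index of the block $I$. Summation by parts gives

$$
\sum_i(D_i-Q_i)\cdot Z(t_i)=\sum_IV_{i_I}\cdot Z(t_{i_I})+\sum_I\sum_{k\in I,\,k>i_I}V_k\cdot\big(Z(t_k)-Z(t_{k-1})\big).
$$

By (3) and (21), the expectation of the double sum is at most $C\sqrt{Nh}\le C$ in absolute value.

In the first sum, write $V_{i_I}=\mathbb E_sV_{i_I}+\eta_I$, where $s$ is the start of $I$. By (20), the conditional means have $L^2(\mathbb P)$ norms summing to at most $C$, so their contribution is bounded. The $\eta_I$ are martingale differences, and (21) gives $\sum_I\mathbb E|\eta_I|^2\le ChN/L\le C/L$. By Lemma A.1, their contribution is at most $C\log(2N)/\sqrt L\le C$. ∎

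We now finish the proof of Theorem 2.3. Take pairs $(X,X')$ and $(\hat X,\hat X')$ from Lemma C.3, with any joint law of the two pairs. Put $Z=X-\hat X$ and $Z'=X'-\hat X'$. Let $\bar Z_i$ be the average of $Z$ over cell $i$, and let $Z_i^*=(Z'(t_i)+Z'(t_{i+1}))/2$.

Cell averaging is an orthogonal projection, so (3) gives

$$
\mathbb E\|Z\|^2=h\sum_i\mathbb E|\bar Z_i|^2+O(h).
$$

The identity $|(p+q)/2|^2=(|p|^2+|q|^2)/2-|p-q|^2/4$, together with (3) for $Z'$, gives

$$
\mathbb E\|Z_N'\|^2=h\sum_i\mathbb E|Z_i^*|^2+O(h).
$$

Finally, $\bar Z_i-Z_i^*=D_i-\hat D_i$, and therefore

$$
|\bar Z_i|^2-|Z_i^*|^2=2Z(t_i)\cdot(D_i-\hat D_i)+2\big(\bar Z_i-Z(t_i)\big)\cdot(D_i-\hat D_i)-|D_i-\hat D_i|^2 .
$$

By (3) and (18), the expectations of these terms sum to $O(1)$. We conclude that

$$
\big|\mathbb E\|X-\hat X\|^2-\mathbb E\|X_N'-\hat X_N'\|^2\big|\le Ch
$$

for every joint law of the two pairs. By gluing, we may choose this law so that $(X,\hat X)$ is optimal for the path distance. We may instead choose it so that $(X_N',\hat X_N')$ is optimal for the discretized distance. These two choices give the two inequalities in the theorem. ∎
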